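\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathsf D}
\newcommand{\ep}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}_g}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bfseries Sharp stability of Lorentzian optimal transport under\\ perturbations of the spacetime and the marginals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We determine how the optimal transport problem with cost $-d^p$, $0<p<1$, on a smooth globally hyperbolic spacetime of dimension $n+1$ responds to a change of its data. The marginals are compactly supported and causally related, and the source has bounded density. We move both marginals by $\delta$ in the Prokhorov distance and replace the spacetime by a $\delta$-close one, which may be given by a uniformly close metric or may be non-smooth or finite. If the new marginals are causally related, the total cost changes by $O(\delta^{p/(n+1)})$. The timelike part of the optimal coupling changes by $O(\delta^{p/(2n+2)})$ in an $L^1$-sense weighted by proper time. Neither a dual solution nor a chronological coupling is assumed to exist. If the original marginals are strictly timelike, the rates become $\delta$ and $\delta^{1/2}$, and the weight is not needed. All four exponents are sharp.
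\end{abstract}

\tableofcontents

\section{Introduction}

Brenier's theorem \cite{Brenier} provides a unique optimal map for the quadratic cost on $\R^n$ when the source is absolutely continuous. After existence and uniqueness, the remaining part of well-posedness is stability. On compact sets the total cost is clearly a Lipschitz function of the data, but for the map the question is much harder. After a first result of Gigli \cite{Gigli}, Hölder estimates were proved by Delalande and Mérigot \cite{DM} in $\R^n$ and by Kitagawa, Letrouit and Mérigot \cite{KLM} on Riemannian manifolds. Both works first estimate the Kantorovich potentials and then use their semiconvexity to pass to the gradients. Letrouit \cite{Letrouit} showed that Hölder estimates can fail for unbounded densities. More recently, Ford \cite{Ford}, Ruan \cite{Ruan} and Wang and Wang \cite{WW} obtained stability in $\R^n$ from a bound on the distance between a nearly optimal coupling and the optimal one. Sub-Riemannian manifolds are treated in \cite{HanZhu}.

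For the Lorentzian transport problem \cite{EM,Suhr,McCann}, existence and uniqueness are by now well studied. McCann \cite[Theorem 7.1]{McCann} showed that, for an absolutely continuous source, there is at most one chronological optimal coupling and that it is induced by a map. Kell and Suhr \cite{KS} showed that dual solutions need not exist, and constructed them for strictly timelike marginals when the source has connected support. Metsch \cite{Metsch} proved that such weak Kantorovich potentials are locally semiconvex on an open set of full measure, for an absolutely continuous source and a causally compact target with disjoint supports. He also showed that potentials may jump across light cones and that the support of the optimal coupling may contain lightlike pairs.

These two examples of Metsch are our starting point. They rule out the uniform semiconvexity on which the Riemannian stability theory rests. They also suggest a source of instability with no Riemannian counterpart: an arbitrarily small perturbation may forbid a route that the optimal coupling uses, or open a much better one. Even the continuity of the total cost is therefore in question. The earlier results in this direction are qualitative. Cavalletti and Mondino \cite[Section 2.3]{CM} pass to the limit in optimal couplings under chronology assumptions. Bertrand, Pratelli and Puel \cite{BPP} study the continuity of the total cost in the time parameter for relativistic costs on $\R^n$.

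In this paper we find the sharp modulus of continuity of the total cost and of the optimal coupling, when the marginals and the spacetime vary at the same time.

\subsection{Setting and results}

Let $(M,g)$ be a smooth globally hyperbolic spacetime of dimension $n+1\geq2$, let $d$ be its Lorentzian distance, and fix $0<p<1$. We write $J^+$ and $I^+$ for the sets of causal pairs $x\le y$ and chronological pairs $x\ll y$. Put $\ell:=d$ on $J^+$ and $\ell:=-\infty$ elsewhere. With the convention $(-\infty)^p=-\infty$, the cost and the total cost are
\[
c:=-\ell^p,\qquad C(\mu,\nu):=\inf\Big\{\int c\,d\pi\ \Big|\ \pi\in\Gamma_\le(\mu,\nu)\Big\}.
\]
Here $\Gamma_\le(\mu,\nu)$ is the set of couplings concentrated on $J^+$. If it is nonempty, $\mu$ and $\nu$ are \emph{causally related}. We fix a complete Riemannian metric $h$ and an orthogonal splitting $M=\R\times\Sigma$ with time coordinate $t$ as in \cite{BS}. The time shift is $\Phi_s(t,z):=(t+s,z)$.

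\begin{definition}[Admissible pairs]
Fix a compact set $K\subseteq M$ and $\Lambda>0$. A pair $(\mu,\nu)$ of probability measures on $K$ is \emph{admissible} if it is causally related and $\mu\le\Lambda\vol$. It has \emph{margin} $\tau>0$ if some coupling, not necessarily optimal, is concentrated on $\{\ell\ge\tau\}$.
\end{definition}

A pair has a positive margin exactly when it is strictly timelike in the sense used in \cite{Metsch}. The supports may overlap or be disconnected, and $\nu$ is arbitrary. In the theorems below, $C$ depends only on $K,\Lambda,p$ and the fixed geometric data, and $C_\tau$ depends on $\tau$ as well.

Without a margin, part of the mass may be forced onto light rays, where optimal couplings are not unique (Example \ref{ex:small}). We therefore compare two journeys, with proper times $a,a'\geq 0$ and destinations $y,y'$, by
\[
\D(a,y;a',y'):=|a^{p/2}-a'^{\,p/2}|+a^{p/2}\,d_h(y,y').
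\]
Our first result is a quantitative form of the Lorentzian Brenier theorem.

\begin{theorem}[Quadratic growth]\label{thm:growth}
Let $(\mu,\nu)$ be admissible. There is a Borel map $T:K\to K$ such that, with $d_T(x):=d(x,T(x))$, every $\gamma\in\Gamma_\le(\mu,\nu)$ satisfies
\[
\int \D\big(d_T(x),T(x);d(x,y),y\big)\,d\gamma\le C\Big(\int c\,d\gamma-C(\mu,\nu)\Big)^{1/2}.
\]
In particular, the restriction of every optimal coupling to $I^+$ is $(\mathrm{id},T)_\#(\mu|_{\{d_T>0\}})$. If $(\mu,\nu)$ has margin $\tau$, then $T$ induces the unique optimal coupling, and
\[
\int d_h(T(x),y)\,d\gamma\le C_\tau\Big(\int c\,d\gamma-C(\mu,\nu)\Big)^{1/2}.
\]
\end{theorem}

We regard another spacetime as close to $M$ if a small time shift makes up for the difference.

\begin{definition}[Perturbations]\label{def:pert}
Let $0\le\delta\le1$. A \emph{$\delta$-perturbation of $K$} consists of a Polish space $X$, a Borel map $\iota:X\to K$ and an upper semicontinuous function $\ell':X\times X\to\{-\infty\}\cup[0,\infty)$ such that
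\begin{equation}\label{eq:sandwich}
\ell(\Phi_\delta\iota x',\iota y')\le\ell'(x',y')\le\ell(\Phi_{-\delta}\iota x',\iota y')\qquad\text{for all }x',y'\in X.
\end{equation}
Causal couplings on $X$ and the total cost $C'$ are defined with $\{\ell'\ge0\}$ and $-\ell'^{\,p}$ in place of $J^+$ and $c$.

A \emph{$\delta$-perturbation of $(\mu,\nu)$} consists of such a space, causally related probability measures $\mu',\nu'$ on $X$, and couplings $\alpha$ of $(\mu,\mu')$ and $\beta$ of $(\nu,\nu')$ such that
\[
\alpha\{d_h(x,\iota x')>\delta\}\le\delta,\qquad\beta\{d_h(y,\iota y')>\delta\}\le\delta .
\]
\end{definition}

By Strassen's theorem, $\alpha$ and $\beta$ exist exactly when $\iota_\#\mu'$ and $\iota_\#\nu'$ lie within Prokhorov distance $\delta$ of $\mu$ and $\nu$. That distance is bounded both by $W_\infty$ and by $W_1^{1/2}$. Up to a constant factor in $\delta$, condition \eqref{eq:sandwich} holds for globally hyperbolic metrics that are $\delta$-close to $g$ in $C^0$, and for Gromov--Hausdorff type approximations with distortion $\delta$. The precise statements are in Lemma \ref{lem:pert}.

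In the next two theorems, $\pi'$ is any optimal coupling of $(\mu',\nu')$. The expectation refers to any random triple $(x,x',y')$ such that $(x,x')$ has law $\alpha$ and $(x',y')$ has law $\pi'$. If $X=K$ and $\mu'=\mu$, one may simply take $x'=x$.

\begin{theorem}[Stability for causally related marginals]\label{thm:main}
For every admissible pair $(\mu,\nu)$ and every $\delta$-perturbation of it,
\begin{align*}
|C'(\mu',\nu')-C(\mu,\nu)|&\le C\,\delta^{\frac p{n+1}},\\
\E\,\D\big(d_T(x),T(x);\ell'(x',y'),\iota y'\big)&\le C\,\delta^{\frac p{2(n+1)}}.
\end{align*}
\end{theorem}

\begin{theorem}[Stability for strictly timelike marginals]\label{thm:margin}
If the admissible pair $(\mu,\nu)$ has margin $\tau$, then for every $\delta$-perturbation of it,
\[
|C'(\mu',\nu')-C(\mu,\nu)|\le C_\tau\,\delta,\qquad \E\,d_h(T(x),\iota y')\le C_\tau\,\delta^{1/2}.
\]
\end{theorem}

The perturbed measures need neither a density nor a margin. In Minkowski space of any dimension, the exponents in the uniform estimates of Theorem \ref{thm:main} cannot be increased, even if only the speed of light is perturbed (Example \ref{ex:snake}). Those of Theorem \ref{thm:margin} cannot be increased in any spacetime (Example \ref{ex:curve}).

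The dimension in Theorem \ref{thm:main} may be unexpected. The function $d^p$ itself changes by only $O(\delta^{p/2})$. For $n\ge2$ the total cost is thus less stable than the finite part of the cost function, because a small change of the light cones can rearrange almost all of the mass.

\subsection{Relevance for the approximation of spacetimes}

Transport problems on varying spacetimes arise whenever timelike Ricci bounds are passed to a limit; see \cite{CM} and, more recently, \cite{BSC,MRS,Ketterer}. The limit spaces in those works may be rough. Our reference spacetime has to be smooth. In return we obtain rates, we allow lightlike transport, and we put no curvature assumption on the approximating spaces.

The theorems also give error bounds for discretization. Let $X\subseteq K$ be a finite $\delta$-net, move $\mu$ and $\nu$ to nearest points of $X$, and put $\ell'(x,y):=\ell(\Phi_{-C\delta}x,y)$. By Lemma \ref{lem:shift}, the resulting linear program is feasible for every admissible pair and small $\delta$. Its value and its solutions converge at the rates above.

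\subsection{Method and difficulties}

One cannot start from the stability of potentials. They need not exist, and they need not be unique up to constants even for the uniform measure on a rectangle and a strictly timelike target (Example \ref{ex:small}). We work with almost optimal dual pairs instead. The proof has three ingredients.

First, the density bound allows us to move the source into its own past by $\delta$ while discarding only mass $O(\delta)$. This turns every perturbation into a small loss of mass.

Second, a loss of mass $\eta$ costs at most $\eta$ times the oscillation of the potentials, which is not bounded in general. We reduce it by composing both potentials with one monotone contraction of $\R$. The contraction only has to preserve a neighbourhood of one level inside each diamond, and a diamond of proper time $a$ has volume at least of order $a^{n+1}$. This gives oscillation $O(a^{p-n-1})$ with error $a^p$. The choice $a\approx\eta^{1/(n+1)}$ explains the exponent.

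Third, we bound second differences of the $c$-transform. The passage from excess cost to stability follows the Euclidean strategy of \cite{Ford,Ruan,WW}. The entropic smoothing of the $c$-transform, whose second variation is a variance, is used as in \cite{KLM}. The new difficulty is that $c$ is not uniformly semiconcave near the light cone and is not twisted along light rays. We therefore integrate by parts along the transport geodesics only. This requires just a d'Alembert comparison inequality, which is uniform up to the cone.

\subsection{Plan of the paper}

Section \ref{sec:pre} collects geometric estimates, and Section \ref{sec:ex} contains the examples. Potentials are compressed in Section \ref{sec:comp}. The second difference estimate and Theorem \ref{thm:growth} are proved in Section \ref{sec:second}, and Theorems \ref{thm:main} and \ref{thm:margin} in Section \ref{sec:proof}.

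\section{Preliminaries and notation}\label{sec:pre}

The signature is $(-,+,\dots,+)$, causal vectors are future directed, and $|v|_g:=|g(v,v)|^{1/2}$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. The lemmas of this section hold for every compact set $K$, and we also apply them to fixed enlargements of $K$. The set $\hat K:=J^+(K)\cap J^-(K)$ is compact. On it,
\[
dt(v)\asymp -g(v,\partial_t)\asymp|v|_h\qquad\text{for causal }v.
\]

\subsection{Estimates up to the light cone}

We use the following standard facts; see \cite[Chapters 4, 6 and 9]{BEE} and \cite[Section 3]{McCann}. The function $d$ is continuous, it is locally Lipschitz on $I^+$, and causal pairs are joined by maximizing geodesics. The past timelike cut locus of $y$ is a relatively closed null subset of $I^-(y)$. Its complement is the diffeomorphic image under $\exp_y$ of the past timelike vectors before the cut time. On this complement $d_y:=d(\cdot,y)$ is smooth and
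\begin{equation}\label{eq:grad}
\nabla d_y=V_y/d_y,\qquad V_yd_y=-d_y .
\end{equation}
Here $V_y(x)$ is the initial velocity of the maximizing geodesic $[0,1]\to M$ from $x$ to $y$.

\begin{lemma}[Uniform bounds]\label{lem:unif}
A causal geodesic $\gamma:[0,1]\to M$ from $x\in K$ to $y\in K$ satisfies $|\dot\gamma|_h\asymp t(y)-t(x)$. If two such geodesics start at $x$ with velocities $V,V'$, their endpoints satisfy $d_h(y,y')\lesssim|V-V'|_h$. The functions $d_y^2$, $y\in K$, are uniformly Lipschitz on $K$.
\end{lemma}
\begin{proof}
The curve lies in $\hat K$, so its $h$-length is comparable to $t(y)-t(x)\lesssim1$. The geodesic equation gives $|\frac d{du}\log|\dot\gamma|_h|\lesssim|\dot\gamma|_h$ for nonconstant $\gamma$. Hence the speed varies by a bounded factor, which is the first claim. All these geodesics thus stay in a compact subset of $TM$. Their initial data form a compact subset of the domain of $\exp$, on which $\exp$ is Lipschitz. Finally, $d_y^2$ is continuous and vanishes outside $I^-(y)$. Inside, it is locally Lipschitz with gradient $2V_y$ almost everywhere, and this is uniformly bounded on compact sets.
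\end{proof}

The next lemma is a weak d'Alembert comparison inequality, proved by the classical polar coordinate argument; see \cite{Octet} for a synthetic version. Since we use affine parameters, no lower Ricci bound on unit timelike vectors is needed.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $y\in K$. Let $u\ge0$ be locally Lipschitz on $I^-(y)$ and vanish outside $K$. If $u$ and $V_yu$ are bounded, then
\[
\int_{I^-(y)}V_yu\,d\vol\le C\int_{I^-(y)}u\,d\vol .
\]
\end{lemma}
\begin{proof}
In the coordinates $\gamma_v(s)=\exp_y(sv)$, with $v$ a past directed unit timelike vector, write $d\vol=A\,ds\,dv$. Then $V_y=-s\partial_s$. Before the cut time, $H:=\partial_s\log A$ satisfies the Raychaudhuri inequality $H'+H^2/n\le-\operatorname{Ric}(\dot\gamma_v,\dot\gamma_v)$, and $sH\to n$ as $s\to0$. On a segment ending in $K$, the vectors $s\dot\gamma_v$ are bounded by Lemma \ref{lem:unif}. Therefore
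\[
(s^2H)'\le 2sH-(sH)^2/n-\operatorname{Ric}(s\dot\gamma_v,s\dot\gamma_v)\le C .
\]
So $sH\le C$ wherever $u\ne0$. For $0<a<b$ below the cut time,
\[
\int_a^b(-s\partial_su)A\,ds=-[suA]_a^b+\int_a^bu(1+sH)A\,ds\le (suA)|_{s=a}+C\int_a^buA\,ds .
\]
Let $a\to0$, let $b$ increase to the cut time, and integrate over $v$.
\end{proof}

\begin{lemma}[Volume of diamonds]\label{lem:diamond}
For $x,y\in K$ we have $\vol(I^+(x)\cap I^-(y))\gtrsim d(x,y)^{n+1}$.
\end{lemma}
\begin{proof}
Let $x\ll y$ and let $\gamma:[0,1]\to M$ be a maximizing geodesic between them. Put $m:=\gamma(\frac12)$, $v:=\vartheta\dot\gamma(\frac12)$ and $\lambda:=|v|_g=\vartheta d(x,y)$. By Lemma \ref{lem:unif}, we can fix $\vartheta\in(0,\frac12]$, depending only on $K$, so that all points below lie in a uniformly small convex normal neighbourhood of $m$. There the function $\sigma(z,z'):=-g(\exp_z^{-1}z',\exp_z^{-1}z')$ is smooth, with $\nabla_z\sigma=2\exp_z^{-1}z'$. For $|a|\le\frac12$, Taylor's formula in $w$ and the Gauss lemma give
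\[
\sigma\big(\exp_m(av+w),\exp_m(\pm v)\big)=(\pm1-a)^2\lambda^2+2(\pm1-a)g(v,w)+O(|w|_h^2).
\]
Both expressions are positive if $w$ lies in the convex set
\[
\{w\perp\partial_t\mid |w|_h\le\kappa\lambda,\ |g(v,w)|\le\kappa\lambda^2\},
\]
where $\kappa$ is a small constant. By continuity from $w=0$, the points $\exp_m(av+w)$ then lie in $I^+(x)\cap I^-(y)$. Since $\lambda\lesssim|v|_h$, the displayed set has $n$-volume $\gtrsim\lambda^{n+1}/|v|_h$. Since $dt(v)\asymp|v|_h$, the vectors $av+w$ fill an $(n+1)$-volume $\gtrsim\lambda^{n+1}$.
\end{proof}

\subsection{Time shifts}

\begin{lemma}[Moving the endpoints]\label{lem:shift}
If $\delta$ is small, $x,y\in K$ and $d_h(x,\bar x),d_h(y,\bar y)\le\delta$, then $\ell(\Phi_{-C\delta}\bar x,\bar y)\ge\ell(x,y)$. Consequently, there is a constant $C_0$ such that every $\delta$-perturbation of $K$ satisfies
\begin{equation}\label{eq:sandwich2}
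\ell(\Phi_{C_0\delta}x,y)\le\ell'(x',y')\le\ell(\Phi_{-C_0\delta}x,y)
\end{equation}
whenever $d_h(x,\iota x')\le\delta$ and $d_h(y,\iota y')\le\delta$.
\end{lemma}
\begin{proof}
Tilting a short $h$-geodesic by the flow $\Phi$ shows that, on compact sets and for a large constant $A$,
\begin{equation}\label{eq:tilt}
d_h(z,\bar z)\le\delta\quad\Longrightarrow\quad\Phi_{-A\delta}z\le\bar z\le\Phi_{A\delta}z .
\end{equation}
Let $\gamma:[0,l]\to\hat K$ be a causal curve from $x$ to $y$, parametrized by $h$-arclength. Then $l\lesssim1$. Solve $\dot s=A(\delta+|s|)$ with $s(l)=-A\delta$, so that $-C\delta\le s\le0$. The curve $\Phi_{s(u)}\gamma(u)$ has velocity $d\Phi_s(\dot\gamma+\dot s\partial_t)$, and $\Phi_s^*g-g=O(|s|)$. Hence, for small $\delta$ and with $C_1$ independent of $A$,
\begin{equation}\label{eq:deform}
-(\Phi_s^*g)(\dot\gamma+\dot s\partial_t,\dot\gamma+\dot s\partial_t)\ge-g(\dot\gamma,\dot\gamma)+C_1^{-1}\dot s-C_1(\delta+|s|).
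\end{equation}
If $A\ge C_1^2$, the new curve is causal and at least as long as $\gamma$. By \eqref{eq:tilt}, it starts in the future of $\Phi_{-C\delta}\bar x$ and ends in the past of $\bar y$. This proves the first claim. The second follows from it and \eqref{eq:sandwich}, since $\Phi_s$ at most doubles small distances for small $s$.
\end{proof}

\begin{lemma}[Two classes of perturbations]\label{lem:pert}
Let $K_1$ be a compact neighbourhood of $\hat K$ and let $\delta$ be small. Each of the following is a $C\delta$-perturbation of $K$, with $C$ depending also on $K_1$.
\begin{enumerate}[(a)]
\item $X=K$, $\iota=\mathrm{id}$, and $\ell'$ belongs to a smooth globally hyperbolic metric $g'$. We assume that $|g'-g|_h\le\delta$ on $K_1$, that the time orientations agree there, and that $g'$-causal curves with endpoints in $K$ stay in $K_1$.
\item $X$ is a closed subset of a Polish space $Y$, and $\iota:Y\to M$ is Borel with $\iota(X)\subseteq K$. We assume that $\ell':Y^2\to\{-\infty\}\cup[0,\infty)$ is upper semicontinuous and obeys the reverse triangle inequality, that each point of $K_1$ lies within distance $\delta$ of $\iota(Y)$, and that
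\[
|\max(\ell',0)-d\circ(\iota\times\iota)|\le\delta .
\]
\end{enumerate}
\end{lemma}
The last condition is the distortion bound used in Lorentzian Gromov--Hausdorff convergence \cite{MS}.
\begin{proof}
(a) Deform curves as in the previous proof, now with $s(l)=0$. Both $\Phi_s^*g-g'$ and $\Phi_s^*g'-g$ are $O(\delta+|s|)$. So \eqref{eq:deform} remains true when $\gamma$ is measured with one of the two metrics and the deformed curve with the other. This gives both inequalities in \eqref{eq:sandwich}.

(b) Note that $d(z,\Phi_sz)\gtrsim s$ on compact sets. If $\ell(\Phi_{C\delta}\iota x',\iota y')=a\ge0$, then $d(\iota x',\iota y')\ge a+2\delta$, and so $\ell'(x',y')\ge a$. Conversely, let $\ell'(x',y')=a\ge0$. By \eqref{eq:tilt} there is $z'\in Y$ with $\Phi_{-C\delta}\iota x'\le\iota z'$ and $d(\iota z',\iota x')\ge3\delta$. Then $\ell'(z',y')\ge a+2\delta$. Hence $d(\iota z',\iota y')\ge a+\delta$, and $\ell(\Phi_{-C\delta}\iota x',\iota y')\ge a$.
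\end{proof}

\begin{lemma}[Moving the source into its past]\label{lem:source}
Let $\mu\le\Lambda\vol$ be a probability measure on $K$ and let $s>0$. There are a Borel set $A$ and a Borel map $S:A\to M$ such that $\mu(A)\ge1-Cs$, $S_\#(\mu|_A)\le\mu$, and $S(x)=\Phi_{-s(x)}x$ with $s(x)\ge s$.
\end{lemma}
\begin{proof}
Fix a smooth volume $dz$ on $\Sigma$ and write $\mu=\rho\,dt\,dz$ with $\rho\le\Lambda'\lesssim1$. Put $m(t,z):=\int_{-\infty}^t\rho(u,z)\,du$ and $A:=\{m>\Lambda's\}$. Let $S(t,z):=(\bar t,z)$, where $\bar t$ is the first time with $m(\bar t,z)=m(t,z)-\Lambda's$. The density bound gives $\bar t\le t-s$. On each line, $S$ lowers quantiles by $\Lambda's$, so $S_\#(\mu|_A)\le\mu$. Each line loses mass at most $\Lambda's$, and the projection of $K$ to $\Sigma$ has finite volume.
\end{proof}

\subsection{Duality}

We write $L:=-C(\mu,\nu)$ and $L':=-C'(\mu',\nu')$. The cost $-\ell'^{\,p}$ is lower semicontinuous and bounded below. For causally related marginals, \cite[Theorems 4.1 and 5.10(i)]{Villani} therefore give an optimal coupling and, for each $\ep>0$, bounded continuous functions $\varphi,\psi$ with
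\begin{equation}\label{eq:dual}
\varphi(x)-\psi(y)\ge\ell'(x,y)^p\ \text{ on }X^2,\qquad\int\varphi\,d\mu'-\int\psi\,d\nu'\le L'+\ep .
\end{equation}
We call $(\varphi,\psi)$ an \emph{$\ep$-optimal pair}. This includes the unperturbed problem, where $X=K$ and $\delta=0$. For continuous $\psi:K\to\R$ and $x,y\in K$ we set
\[
\psi^c(x):=\max_{y\in K}\big(\psi(y)-c(x,y)\big),\qquad G_\psi(x,y):=\psi^c(x)-\psi(y)+c(x,y)\ge0 .
\]
The function $\psi^c$ is bounded and upper semicontinuous, and $\psi^c\ge\psi$.

\section{Optimality of the results -- Examples}\label{sec:ex}

\begin{example}[The exponents in Theorem \ref{thm:main}]\label{ex:snake}
Let $M=\R^{1+n}$ be Minkowski space. Fix a small $a\in(0,\frac1{20})$. For a large integer $m$ put
\[
\lambda:=1/m,\qquad N:=m^{n+1},\qquad\delta:=1/N,\qquad g':=-(1+\delta)^2dt^2+|dz|^2 .
\]
List the points $x_k=(t_k,z_k)$, $1\le k\le N$, of the grid $\{0,\lambda,\dots,1-\lambda\}^{n+1}$ so that $t_k$ is nondecreasing and consecutive points are neighbours. Let $X_k:=\{|t-t_k|\le a\lambda,\ |z-z_k|\le a\lambda\}$. If $x_k$ is the first point of its time slice, put $y_k:=(t_k+2a\lambda,z_k)$. Otherwise put
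\[
y_k:=\big(t_k+(\tfrac23+2a)\lambda,\ \tfrac23z_{k-1}+\tfrac13z_k\big).
\]
The formula $d^2=(\Delta t)^2-|\Delta z|^2$ gives
\[
0\le\ell(\cdot,y_k)\le\sqrt{8a}\,\lambda\ \text{ on }X_k,\qquad\ell(\cdot,y_k)\ge\lambda/2\ \text{ on }X_{k-1}\quad(k\ge2).
\]
We add the point $y_0:=(0,10e_1)$ and a shell of volume $\asymp\delta$ just outside its past cone,
\[
X_{N+1}:=\{-2\le t\le-1,\ |t|<|z-10e_1|\le(1+\delta)|t|\}.
\]
Finally, let $X_0$ be the unit ball around $(-R,0)$ and let $y_{N+1}:=(R,0)$. Here $R=R(n)$ is so large that $X_0$ precedes every $y_k$ and $y_{N+1}$ follows every $X_k$. Let $\mu$ spread mass $1/(N+2)$ uniformly over each $X_k$, and let $\nu$ put the same mass on each $y_k$. These pairs are admissible with $K$ and $\Lambda$ independent of $m$.

For the metric $g$, the set $X_j$ misses $J^-(y_k)$ whenever $j>k$. Indeed, for $1\le k<j\le N$, either $X_j$ lies at later times than $y_k$, or its spatial distance from $y_k$ is at least $(1-a)\lambda$ while the time difference is at most $(\frac23+3a)\lambda$. The cases $k=0$ and $j=N+1$ are clear. By induction on $k$, the only causal coupling sends $X_k$ to $y_k$. Thus
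\[
L\le(8a)^{p/2}\lambda^p+O(1/N),\qquad\int d_T^{p/2}\,d\mu\le(8a)^{p/4}\lambda^{p/2}+O(1/N).
\]

For $g'$, the shell can reach $y_0$, and each other $X_k$ can be sent to $y_{k+1}$. With the same marginals we get $L'\ge\frac12(\lambda/2)^p$. Moreover, every coupling of $\mu$ and $\nu$ has the same mean time difference, which is at most $2\lambda$ for large $m$. So an optimal $\pi'$ satisfies $\int\ell'\,d\pi'\le4\lambda$. Hölder's inequality between the exponents $p/2<p<1$ then yields $\int\ell'^{\,p/2}d\pi'\ge\kappa_p\lambda^{p/2}$, with $\kappa_p>0$ depending only on $p$. If $a$ is small enough, we conclude that
\[
L'-L\gtrsim\delta^{\frac p{n+1}},\qquad\int|\ell'(x,y)^{p/2}-d_T(x)^{p/2}|\,d\pi'\gtrsim\delta^{\frac p{2(n+1)}} .
\]
By Lemma \ref{lem:pert}(a), $g'$ is a $C\delta$-perturbation, so both exponents are sharp.

Keeping $m$ fixed and letting $\delta\to0$ in $g'$ and $X_{N+1}$ shows that no uniform modulus of continuity exists without the density bound.
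\end{example}

\begin{example}[The exponents in Theorem \ref{thm:margin}]\label{ex:curve}
Let $M$ be arbitrary. If $\supp\mu\subseteq I^-(y)$, moving a Dirac target from $y$ to $\Phi_\delta y$ changes the total cost by $\gtrsim\delta$. It remains to treat the exponent $\frac12$.

Choose nearby points $\bar x\ll\bar y$. Near $(\bar x,\bar y)$, the function $b(x,y):=d^p(x,y)-d^p(\bar x,y)$ is smooth. Its mixed Hessian is invertible by \eqref{eq:grad}, because $V\mapsto|V|_g^{p-2}V$ is a local diffeomorphism. Choose coordinates $y^0,\dots,y^n$ centred at $\bar y$ and put $b_i:=\partial b/\partial y^i$. Use $x^i:=b_i(x,0)$ as coordinates near $\bar x$, and let $\mu$ be the uniform measure on a small centred cube. Fix a small $\kappa>0$. For $s\in[0,1]$ and $\lambda\in[0,1]$ set
\begin{align*}
y_\lambda(s)&:=(\kappa s,\ \kappa^2\lambda^2\sin(s/\lambda),\ 0,\dots,0),\\
H_\lambda(x,s)&:=\kappa^{-1}\partial_s\,b(x,y_\lambda(s))=b_0(x,y_\lambda(s))+\kappa\lambda\cos(s/\lambda)\,b_1(x,y_\lambda(s)),
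\end{align*}
where the oscillating terms are omitted if $\lambda=0$. Then $\|H_\lambda(\cdot,s)-x^0\|_{C^1}=O(\kappa)$ and $\partial_sH_\lambda=O(\kappa)$.

Let $k_\lambda(s)$ be the $s$-quantile of $H_\lambda(\cdot,s)$ under $\mu$. The law of this function has a uniformly bounded density. For small $\kappa$, it follows that $H_\lambda(x,s)-k_\lambda(s)$ is strictly decreasing in $s$. So $b(x,y_\lambda(s))-\kappa\int_0^sk_\lambda$ has a unique maximizer $s=S_\lambda(x)$. It is uniformly distributed on $[0,1]$, and up to null sets
\[
\{S_\lambda\le s\}=\{H_\lambda(\cdot,s)\le k_\lambda(s)\}.
\]
By duality, $T_\lambda:=y_\lambda\circ S_\lambda$ is optimal from $\mu$ to $\nu_\lambda:=(y_\lambda)_\#ds$. These pairs have a common margin, and $W_\infty(\nu_\lambda,\nu_0)\lesssim\lambda^2$.

For $s\in[\frac14,\frac34]$, the displayed set is a subgraph $\{x^0\le u_\lambda(x^1,\dots,x^n)\}$. On the graph of $u_0$ we have
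\[
2|u_\lambda-u_0|\ge|H_\lambda-k_\lambda|=\big|\kappa\lambda\cos(s/\lambda)\,b_1(x,y_0(s))+k_0(s)-k_\lambda(s)\big|+O(\lambda^2).
\]
Along this graph, $b_1(\cdot,y_0(s))$ has $x^1$-derivative $1+O(\kappa)$, so its $L^1$-distance from the constants is bounded below. The symmetric difference of $\{S_\lambda\le s\}$ and $\{S_0\le s\}$ therefore has measure at least $C^{-1}\lambda|\cos(s/\lambda)|-C\lambda^2$. Integrating in $s$ gives, for small $\lambda$,
\[
\int d_h(T_\lambda,T_0)\,d\mu\gtrsim\int|S_\lambda-S_0|\,d\mu\gtrsim\lambda\gtrsim W_\infty(\nu_\lambda,\nu_0)^{1/2}.
\]
\end{example}

\begin{example}[Two failures of uniqueness]\label{ex:small}
We use null coordinates $(u,v)$ in the Minkowski plane, so that $d^2=\Delta u\,\Delta v$.
\begin{enumerate}[(a)]
\item Let $\mu$ and $\nu$ be uniform on $[0,1]^2$ and $[0,1]\times[2,3]$. The causal couplings are exactly those that preserve $u$, and all of them are optimal. So the weight in $\D$ cannot be dropped without a margin.
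\item Let $\mu$ be uniform on $[-1,a]\times[0,1]$ with $a$ small, and put $b:=(6a)^{p/2}$. Give the points $y_1=(0,2)$, $y_2=(a,2)$, $y_3=(2a,3)$ the values $\psi=4b,\lambda,0$, where $\lambda\in[b,2b]$. Consider $\varphi_\lambda:=\max_i(\psi(y_i)-c(\cdot,y_i))$. For $u>0$ the maximum is attained at $y_2$. For $u\le0$, the point $y_1$ beats $y_2$ by subadditivity of $r\mapsto r^{p/2}$. So the maximizing map and its image measure $\nu$ do not depend on $\lambda$.

For $u<-Ca$ the maximum is attained at $y_3$, so $\nu\{y_1,y_2\}=O(a)$. Supplying $y_1$ and $y_2$ from $\{u\le-\frac12\}$ and sending the rest to $y_3$ shows that $(\mu,\nu)$ has a margin. Every $\varphi_\lambda$ is a Kantorovich potential for this pair, but changing $\lambda$ changes $\varphi_\lambda$ only on $\{u>0\}$.
\end{enumerate}
\end{example}

\section{Compression of potentials}\label{sec:comp}

Let $(X,\ell',\iota)$ be a $\delta$-perturbation of $K$, and let $\mu',\nu'$ be causally related probability measures on $X$. An \emph{$\eta$-partial coupling} is a measure on $\{\ell'\ge0\}$ of mass at least $1-\eta$ whose marginals are bounded by $\mu'$ and $\nu'$. The next theorem limits what can be gained by discarding mass. It needs no density bound.

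\begin{theorem}[Partial couplings]\label{thm:partial}
Let $\eta\in(0,1]$ with $\eta\geq\delta$, and let $\gamma$ be an $\eta$-partial coupling.
\begin{enumerate}[(a)]
\item We have $\int\ell'^{\,p}\,d\gamma\le L'+C\eta^{p/(n+1)}$.
\item If some $\eta$-partial coupling is concentrated on $\{\ell'\ge\tau\}$, and $\delta$ is small in terms of $\tau$, then $\int\ell'^{\,p}\,d\gamma\le L'+C_\tau\eta$.
\item If a pair $(\mu,\nu)$ on $K$ has margin $\tau$, then for every $\ep>0$ there is a continuous $\psi:K\to[0,C_\tau]$ with $\int\psi^c\,d\mu-\int\psi\,d\nu\le L+\ep$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(\varphi,\psi)$ be an $\ep$-optimal pair and let $\pi'$ be an optimal coupling.
\medskip

\noindent\textbf{Step 1: Few levels meet all large diamonds.} We claim that there is a constant $A$ with the following property. For every $a>0$ with $a\ge A\sqrt\delta$, there is a finite set $Q_a\subseteq\R$ such that
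\begin{equation}\label{eq:levels}
\#Q_a\lesssim a^{-(n+1)},\qquad Q_a\cap[\psi(y),\varphi(x)]\ne\emptyset\quad\text{whenever }\ell'(x,y)\ge a .
\end{equation}
Consider the lower semicontinuous function
\[
u(z):=\sup\{\psi(y)\mid y\in X,\ z\ll\iota y\},\qquad z\in M.
\]
Let $\omega$ be the image under $u$ of $\vol$ restricted to $\hat K\cap\{u>-\infty\}$. If $\Phi_\delta\iota x\ll z\ll\iota y$, then $\ell'(x,y)>0$ by \eqref{eq:sandwich}, so $\varphi(x)\ge\psi(y)$. Taking the supremum over $y$ shows that $\varphi(x)\ge u(z)$ whenever $\Phi_\delta\iota x\ll z$. Hence
\[
\psi(y)\le u\le\varphi(x)\quad\text{on }I^+(\Phi_\delta\iota x)\cap I^-(\iota y)\subseteq\hat K.
\]
Now let $\ell'(x,y)\ge a$. By \eqref{eq:sandwich} and Lemma \ref{lem:unif}, $d(\Phi_\delta\iota x,\iota y)^2\ge a^2-C\delta\ge a^2/4$ if $A$ is large. Lemma \ref{lem:diamond} gives $\omega([\psi(y),\varphi(x)])>\kappa a^{n+1}$ for a constant $\kappa>0$. Thus \eqref{eq:levels} holds for the set of quantiles
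\[
\min\{r\mid\omega((-\infty,r])\ge j\kappa a^{n+1}\},\qquad j\ge1,\quad j\kappa a^{n+1}<\omega(\R).
\]

\noindent\textbf{Step 2: Compression.} Let $Z\subseteq\R$ be a finite union of compact intervals, of total length $|Z|$. Put $\Theta(r):=|Z\cap(-\infty,r]|$. This function is nondecreasing and $1$-Lipschitz, with values in $[0,|Z|]$. Write $\bar\varphi:=\Theta\circ\varphi$ and $\bar\psi:=\Theta\circ\psi$. On causal pairs,
\[
0\le\bar\varphi(x)-\bar\psi(y)\le\varphi(x)-\psi(y).
\]
Integrating against $\pi'$ gives $\int\bar\varphi\,d\mu'-\int\bar\psi\,d\nu'\le L'+\ep$. Since $\gamma$ is an $\eta$-partial coupling, it follows that
\begin{equation}\label{eq:compress}
\int\big(\bar\varphi(x)-\bar\psi(y)\big)\,d\gamma\le L'+\ep+\eta|Z| .
\end{equation}

\noindent\textbf{Step 3: Proof of (a).} Put $a_k:=2^kA\eta^{1/(n+1)}$ for $k\ge0$. As $n\ge1$, we have $a_0\ge A\sqrt\delta$. Let $Z$ be the union of the intervals $[m-a_{k+1}^p,m+a_{k+1}^p]$ over all $m\in Q_{a_k}$ and all $k$ with $a_k\le\sup\ell'$. Then
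\[
|Z|\lesssim\sum_ka_k^{p-n-1}\lesssim a_0^{p-n-1}.
\]
If $a_k\le\ell'(x,y)<a_{k+1}$, then \eqref{eq:levels} gives
\[
\bar\varphi(x)-\bar\psi(y)\ge\min\{\varphi(x)-\psi(y),a_{k+1}^p\}\ge\ell'(x,y)^p .
\]
So $\ell'(x,y)^p\le\bar\varphi(x)-\bar\psi(y)+a_0^p$ on all causal pairs. By \eqref{eq:compress},
\[
\int\ell'^{\,p}\,d\gamma\le L'+\ep+a_0^p+C\eta\,a_0^{p-n-1}.
\]
Letting $\ep\to0$ proves (a).
\medskip

\noindent\textbf{Step 4: Proof of (b) and (c).} Write $Q_\tau=\{m_1<\dots<m_N\}$, and put $m_0:=-\infty$ and $m_{N+1}:=+\infty$. Let $b\lesssim 1$ be an upper bound for $\ell'^{\,p}$. If $\ell'(x,y)\ge\tau$ and $\psi(y)>m_j$, then $\varphi(x)\ge m_{j+1}$ by \eqref{eq:levels}. The partial coupling assumed in (b) therefore gives
\[
\nu'\{\psi>m_j\}\le\mu'\{\varphi\ge m_{j+1}\}+\eta,\qquad0\le j\le N.
\]
By \eqref{eq:dual} and Markov's inequality, $\pi'\{\varphi(x)-\psi(y)>b+1\}\le\ep$. Hence
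\[
\mu'\{\varphi>m_j+b+1\}\le\nu'\{\psi>m_j\}+\ep .
\]
Together these show that $\mu'\{m_j+b+1<\varphi<m_{j+1}\}\le\eta+\ep$. So the complement of
\[
X_0:=\bigcup_{j=1}^N\{m_j\le\varphi\le m_j+b+1\}
\]
has $\mu'$-measure at most $(N+1)(\eta+\ep)$.

Take $Z:=\bigcup_{j=1}^N[m_j-b,m_j+b+1]$, so that $|Z|\le C_\tau$. For $x\in X_0$ we have $[\varphi(x)-b,\varphi(x)]\subseteq Z$. Consequently
\begin{equation}\label{eq:good}
\bar\varphi(x)-\bar\psi(y)\ge\ell'(x,y)^p\qquad\text{for all }x\in X_0,\ y\in X .
\end{equation}
Now \eqref{eq:compress} yields $\int\ell'^{\,p}\,d\gamma\le L'+\ep+\eta|Z|+b(N+1)(\eta+\ep)$, and (b) follows.

For (c), run the same argument on $X=K$ with $\delta=\eta=0$. By \eqref{eq:good}, $\bar\psi^c\le\bar\varphi$ on $X_0$, while $\bar\psi^c\le|Z|+b$ everywhere. So $\int\bar\psi^c\,d\mu-\int\bar\psi\,d\nu\le L+C_\tau\ep$, and $\ep$ was arbitrary.
\end{proof}

\section{Second differences of $c$-transforms}\label{sec:second}

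Fix a precompact open set $U\supseteq K$ and a smooth cutoff $0\le\zeta\le1$, compactly supported in $U$, with $\zeta=1$ on $K$. Fix a finite set $Y_*\subseteq M\setminus K$ with $\overline U\subseteq I^-(Y_*)$, and put $K_*:=\overline U\cup Y_*$.

Let $\psi:K\to\R$ be continuous. Extend it to $Y_*$ by the constant $\min_K\psi-\max_{K_*^2}d^p$. Let $f:K_*\to[-1,1]$ be $1$-Lipschitz for $d_h$. Given a function $\chi$ on $[0,\infty)$, define for $x\in U$
\[
\varphi_r(x):=\sup\big\{\psi(y)+d(x,y)^p+rf(y)\chi(d(x,y))\ \big|\ y\in K\cup Y_*,\ x\ll y\big\}.
\]
The points of $Y_*$ only serve to keep $\varphi_r$ finite. We have $\varphi_0\le\psi^c$ on $K$. By convexity in $r$, the second difference $\Delta_r:=\varphi_r+\varphi_{-r}-2\varphi_0$ is nonnegative.

\begin{theorem}[Second differences]\label{thm:second}
There is a constant $r_0\in(0,\frac12)$ such that the following hold for all $\psi$ and $f$ as above.
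\begin{enumerate}[(a)]
\item If $\chi(d)=d^p/(d^{p/2}+\kappa)$ with $0<\kappa\le1$, and $|r|\le r_0\kappa$, then $\int_K\Delta_r\,d\vol\le Cr^2$.
\item If $\chi=1$ and $|r|\le1$, then $\int_K\Delta_r\,d\vol\le C(1+\|\psi\|_\infty)r^2$.
\end{enumerate}
\end{theorem}

The proof is given in Subsection \ref{sub:proof}. Note that the bound in (a) does not involve $\psi$.

\begin{corollary}[Almost maximizers are close]\label{cor:close}
Let $\Pi$ be a measure of mass at most $1$ on the triples $(x,y_1,y_2)\in K^3$ with $x\le y_1$ and $x\le y_2$. Suppose that its first marginal is at most $\Lambda\vol$. For a continuous $\psi:K\to\R$ put $G:=\int(G_\psi(x,y_1)+G_\psi(x,y_2))\,d\Pi$. Then
\begin{align}
\int\D\big(d(x,y_1),y_1;d(x,y_2),y_2\big)\,d\Pi&\le C\sqrt G,\label{eq:close1}\\
\int d_h(y_1,y_2)\,d\Pi&\le C(1+\|\psi\|_\infty)\sqrt G.\label{eq:close2}
\end{align}
\end{corollary}
\begin{proof}
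Let $\chi$ and $r>0$ be as in either case of Theorem \ref{thm:second}, and put $F(x,y):=f(y)\chi(d(x,y))$. The functions $d\mapsto d^p\pm rf(y)\chi(d)$ are nondecreasing, because in case (a) we have $0\le\chi'(d)\le pd^{p-1}/\kappa$. Hence $\varphi_{\pm r}$ is nonincreasing along the lines of $\Phi$. For the same reason, if $x\le y\in K$ and $s>0$ is small, then
\[
\varphi_{\pm r}(\Phi_{-s}x)\ge\psi(y)+d(x,y)^p\pm rF(x,y)=\psi^c(x)-G_\psi(x,y)\pm rF(x,y).
\]
A monotone function of one variable has at most countably many discontinuities. So for almost every $x\in K$ we may let $s\to0$, simultaneously for all $y\ge x$. We add the two inequalities for $y_1$ and $y_2$, in both orders, and use $\varphi_0\le\psi^c$. This gives
\[
r|F(x,y_1)-F(x,y_2)|\le G_\psi(x,y_1)+G_\psi(x,y_2)+\Delta_r(x)\qquad\Pi\text{-a.e.},
\]
and therefore
\begin{equation}\label{eq:F}
\int|F(x,y_1)-F(x,y_2)|\,d\Pi\le\frac Gr+\frac\Lambda r\int_K\Delta_r\,d\vol .
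\end{equation}
Let $f$ run through the constant $1$ and the components of a suitably scaled smooth embedding of $M$ in a Euclidean space. Such an embedding is bi-Lipschitz on $K_*$.

In case (a) choose $\kappa=r/r_0$ and note that $0\le d^{p/2}-\chi(d)\le\kappa$. The integrand in \eqref{eq:close1} is then $\lesssim r+\sum_f|F(x,y_1)-F(x,y_2)|$. By \eqref{eq:F}, its integral is $\lesssim G/r+r$ for all $0<r\le r_0$. In case (b), the left side of \eqref{eq:close2} is likewise $\lesssim G/r+(1+\|\psi\|_\infty)r$. If $0<G\le1$, take $r=r_0\sqrt G$. If $G=0$, let $r\to0$. If $G>1$, the claims are trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
Let $\pi$ be an optimal coupling. Disintegrate $\pi$ and $\gamma$ over $\mu$, and put $\Pi:=\mu(dx)\,\pi_x(dy_1)\,\gamma_x(dy_2)$. An $\ep$-optimal pair $(\varphi,\psi)$ has $\psi^c\le\varphi$, so
\[
G\le\int c\,d\gamma-C(\mu,\nu)+2\ep .
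\]
Thus \eqref{eq:close1} holds with the excess cost of $\gamma$ in place of $G$.

First take $\gamma=\pi$. For $\mu$-almost every $x$, the measure $\pi_x$ is then either a Dirac mass or concentrated on $\{d(x,\cdot)=0\}$. Put $T(x):=y$ if $\pi_x=\delta_y$, and $T(x):=x$ otherwise. For $\pi$-almost every $(x,y_1)$ we have $d(x,y_1)=d_T(x)$, and $y_1=T(x)$ if this number is positive. For general $\gamma$, estimate \eqref{eq:close1} is now the first assertion.

If there is a margin, take $\psi$ from Theorem \ref{thm:partial}(c) and use \eqref{eq:close2} in the same way. The choice $\gamma=\pi$ shows that almost every $\pi_x$ is a Dirac mass. General $\gamma$ gives the second estimate, and with it uniqueness.
\end{proof}

\subsection{Proof of Theorem \ref{thm:second}}\label{sub:proof}

We begin with two pointwise lemmas. In both, $x\in K_*$, and $V,V'\in T_xM$ are timelike vectors such that $y:=\exp_xV$ and $y':=\exp_xV'$ lie in $K_*$. We label them so that $d:=|V|_g\ge d':=|V'|_g$. Define $s,\theta\ge0$ and $\varrho$ by
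\[
d=e^sd',\qquad g(V,V')=-dd'\cosh\theta,\qquad\varrho:=\min\{1,s+\theta\}.
\]
Primed quantities are formed from $V'$ in the same way as unprimed ones from $V$.

\begin{lemma}[A weight]\label{lem:weight}
There is a constant $B_0>0$ such that $B:=\min\{t(y)-t(x),B_0\}$ satisfies
\[
B\asymp|V|_h,\qquad B'\le e^{3\theta/2}B,\qquad d_h(y,y')\lesssim(B+B')\varrho .
\]
\end{lemma}
\begin{proof}
The first claim follows from Lemma \ref{lem:unif}. Choose a $g$-orthonormal basis of $T_xM$ with $e_0$ parallel to $\partial_t$, and let $|\cdot|$ be the associated Euclidean norm. It is comparable to $|\cdot|_h$. Let $v$ be a curve in a hyperboloid $\{|v|_g=\text{const}\}$, parametrized by hyperbolic angle. Polar coordinates on the hyperboloid show that
\[
|\dot v|\le|v|\le\sqrt2\,v^0,\qquad|\dot v^0|\le v^0 .
\]
Hence $|V-V'|\lesssim(|V|+|V'|)\varrho$, and Lemma \ref{lem:unif} gives the third claim.

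For the second, put $A(v):=t(\exp_xv)-t(x)$. Its differential at $0$ is $v\mapsto\lambda v^0$ with $\lambda\asymp1$. Along the curves above, this gives $|\frac d{d\theta}\log A(v)|\le1+O(|v|)\le\frac32$ as long as $|v|\le\rho_0$, for a small constant $\rho_0$. Let $B_0>0$ be smaller than all values of $A$ on causal vectors with $|v|=\rho_0$, uniformly in $x$. On the timelike cone, define $\mathcal B:=\min\{A,B_0\}$ for $|v|\le\rho_0$ and $\mathcal B:=B_0$ otherwise.

Since $t$ increases along causal geodesics, $\mathcal B$ is nondecreasing along rays, $\mathcal B(V)=B$ and $\mathcal B(V')=B'$. Also, $\log\mathcal B$ is $\frac32$-Lipschitz in the hyperbolic angle on each hyperboloid. Thus $B'\le\mathcal B(e^sV')\le e^{3\theta/2}B$.
\end{proof}

\begin{lemma}[Monotonicity]\label{lem:mono}
Put $F:=f(y)\chi(d)$ and
\[
P:=a\,d^{p-2}V,\qquad\text{where}\quad a:=1+rf(y)\frac{\chi'(d)}{pd^{p-1}} .
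\]
Let $w:=1$ in case (a) of Theorem \ref{thm:second}, and $w:=Bd^{-p}$ in case (b). If $r_0$ is small enough, then in both cases
\[
(F-F')^2\lesssim g(wV-w'V',P-P').
\]
\end{lemma}
\begin{proof}
\emph{Case (a).} Set
\begin{align*}
I&:=d^{p-2}g(V-V',V)=d^p(e^{-s}\cosh\theta-1),\\
I'&:=d'^{\,p-2}g(V'-V,V')=d^pe^{-ps}(e^s\cosh\theta-1)\ge0 .
\end{align*}
Then
\[
I+I'\ge d^p\big[(\cosh\theta-1)+(1-e^{-s})(e^{(1-p)s}-1)\big]\gtrsim d^p\varrho^2,
\]
and $-d^p\varrho\le I\le I+I'$. The function
\[
\frac{\chi'(d)}{pd^{p-1}}=\frac{d^{p/2}+2\kappa}{2(d^{p/2}+\kappa)^2}
\]
is at most $1/\kappa$, and its derivative with respect to $\log d$ is $O(1/\kappa)$. Moreover $|f(y)-f(y')|\lesssim\varrho$ by Lemma \ref{lem:weight}. So $|a'-1|\le r_0$ and $|a-a'|\lesssim r_0\varrho$. For small $r_0$ we obtain
\[
g(V-V',P-P')=a'(I+I')+(a-a')I\ge\tfrac12(I+I')\gtrsim d^p\varrho^2 .
\]
On the other hand, $\chi$ is a $1$-Lipschitz function of $d^{p/2}$ that vanishes at $0$. Hence $|F-F'|\lesssim d^{p/2}\varrho$.
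\medskip

\emph{Case (b).} Here $a=a'=1$. With $\sigma:=(1-p)s$, the right side of the claim equals
\[
J:=B(e^\sigma\cosh\theta-1)+B'(e^{-\sigma}\cosh\theta-1).
\]
By Lemma \ref{lem:weight}, it suffices to prove $J\gtrsim\max\{B,B'\}\varrho^2$. If $B\ge B'$, then
\[
J=(B-B')(e^\sigma\cosh\theta-1)+2B'(\cosh\sigma\cosh\theta-1)\ge B(\cosh\sigma\cosh\theta-1),
\]
which is enough. Otherwise $B'=e^{2m}B$ with $0<m\le\frac34\theta$, and
\begin{align*}
J&=2B'e^{-m}\big(\cosh\theta\cosh(\sigma-m)-\cosh m\big)\\
&\gtrsim B'e^{-m}\cosh\theta\,\big(\min\{1,\theta^2\}+(\sigma-m)^2\big)\gtrsim B'\varrho^2 .
\end{align*}
In the last step we used $e^{-m}\cosh\theta\ge\frac12$ and $\sigma\le|\sigma-m|+\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
\textbf{Step 1: Smoothing.} By continuity in $y$, the supremum defining $\varphi_r$ may be taken over $Y_*$ and a countable dense subset of $K$. By dominated convergence, it suffices to prove the estimates for finitely many points $y_i$, including those of $Y_*$, with constants independent of these points. Write $d_i:=d_{y_i}$ and $V_i:=V_{y_i}$. For $\ep>0$ put
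\begin{gather*}
F_i:=f(y_i)\chi(d_i),\qquad e_i:=d_i^2\exp\big((\psi(y_i)+d_i^p+rF_i)/\ep\big),\\
\varphi_r^\ep:=\ep\log\sum_ie_i,\qquad q_i:=e_i\Big/\sum_je_j .
\end{gather*}
The factor $d_i^2$ removes the jump at the light cone. Indeed, $e_i$ is a Lipschitz function of $d_i^2$, so it is Lipschitz on $U$ by Lemma \ref{lem:unif}. Thanks to $Y_*$, the sum $\sum_ie_i$ is bounded away from zero on $U$. So $\varphi_r^\ep$ and $q_i$ are Lipschitz there. As $\ep\to0$, $\varphi_r^\ep\to\varphi_r$ pointwise, and $|\varphi_r^\ep|\lesssim1+\|\psi\|_\infty$ for small $\ep$.

Let $\langle\cdot\rangle$ denote the average with weights $q_i(x)$ over the indices with $x\ll y_i$. For families of tangent vectors set
\[
\Cov(W,Z):=\langle g(W,Z)\rangle-g(\langle W\rangle,\langle Z\rangle)=\frac12\sum_{i,j}q_iq_j\,g(W_i-W_j,Z_i-Z_j).
\]
Form $w_i$ and $P_i$ from $V_i$ as in Lemma \ref{lem:mono}, and put $W_i:=w_iV_i$. That lemma gives, almost everywhere,
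\begin{equation}\label{eq:var}
\partial_r^2\varphi_r^\ep=\frac1{2\ep}\sum_{i,j}q_iq_j(F_i-F_j)^2\lesssim\frac1\ep\Cov(W,P).
\end{equation}

\noindent\textbf{Step 2: Integration by parts.} By \eqref{eq:grad}, we have $\nabla q_i=q_i(Z_i-\langle Z\rangle)$ almost everywhere on $U\cap I^-(y_i)$, where
\[
Z_i:=\nabla\log e_i=\frac p\ep P_i+2d_i^{-2}V_i .
\]
The vectors $\langle W\rangle$ and $\langle d^{-2}V\rangle$ are causal, so their product is nonpositive. Also $g(W_i,d_i^{-2}V_i)=-w_i$. Hence $\Cov(W,d^{-2}V)\ge-\langle w\rangle$, and
\begin{equation}\label{eq:cov}
\sum_iw_i\,V_iq_i=\Cov(W,Z)\ge\frac p\ep\Cov(W,P)-2\langle w\rangle .
\end{equation}

In both cases, $w_i$ is locally Lipschitz on $I^-(y_i)$. It satisfies $|V_iw_i|\lesssim w_i$ by \eqref{eq:grad} and Lemma \ref{lem:weight}. For fixed $\ep$, both $q_i$ and $V_iq_i$ are $O(d_i^2)$, because $g(V_i,Z_i)$ and $\langle Z\rangle=\nabla\varphi_r^\ep/\ep$ are bounded. So Lemma \ref{lem:comparison} applies on $K_*$ to $u=\zeta^2w_iq_i$. Since $|V_i(\zeta^2w_i)|\lesssim\zeta w_i$, it gives
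\[
\int_{I^-(y_i)}\zeta^2w_i\,V_iq_i\,d\vol\le C\int_{I^-(y_i)}\zeta w_iq_i\,d\vol .
\]
We sum over $i$ and use \eqref{eq:var} and \eqref{eq:cov} to obtain
\begin{equation}\label{eq:key}
\int_K\partial_r^2\varphi_r^\ep\,d\vol\lesssim\int\zeta\langle w\rangle\,d\vol .
\end{equation}

\noindent\textbf{Step 3: Conclusion.} In case (a), $w=1$, so the right side of \eqref{eq:key} is $\lesssim1$. In case (b), $p<1$ and the boundedness of $d_i$ give
\[
w_i\lesssim|V_i|_h\,d_i^{p-2}\lesssim-g(P_i,\partial_t).
\]
Since $-\partial_t\varphi_r^\ep=-\ep\,g(\langle Z\rangle,\partial_t)\ge-p\,g(\langle P\rangle,\partial_t)$, we get for small $\ep$
\[
\int\zeta\langle w\rangle\,d\vol\lesssim-\int\zeta\,\partial_t\varphi_r^\ep\,d\vol=\int\varphi_r^\ep\operatorname{div}(\zeta\partial_t)\,d\vol\lesssim1+\|\psi\|_\infty .
\]
These bounds are uniform over the stated ranges of $r$. Integrating \eqref{eq:key} twice in $r$ and letting $\ep\to0$ finishes the proof.
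\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:margin}}\label{sec:proof}

\begin{proof}
We treat both theorems together. Put $e:=\delta^{p/(n+1)}$ for Theorem \ref{thm:main}. For Theorem \ref{thm:margin}, put $e:=\delta$ and allow constants to depend on $\tau$. A $\delta$-perturbation is also a perturbation of any larger size, and all quantities to be estimated are bounded. So we may assume that $\delta$ is positive and small. Let $A$ and $S$ be given by Lemma \ref{lem:source} for $s=C_0\delta$, with $C_0$ from \eqref{eq:sandwich2}. Let $\pi$ be an optimal coupling of $(\mu,\nu)$.
\medskip

\noindent\textbf{Step 1: From $M$ to the perturbed space.} Let $(x,y)$ have law $\pi$. On the event $x\in A$, draw $x'$ from the conditional law of $\alpha$ given $S(x)$, and draw $y'$ from the conditional law of $\beta$ given $y$. Keep only the outcomes with $d_h(S(x),\iota x')\le\delta$ and $d_h(y,\iota y')\le\delta$. On these, \eqref{eq:sandwich2} gives
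\[
\ell'(x',y')\ge\ell(\Phi_{C_0\delta}S(x),y)\ge\ell(x,y).
\]
Since $S_\#(\mu|_A)\le\mu$, the law of the retained pairs $(x',y')$ is a $C\delta$-partial coupling of $(\mu',\nu')$. The integral of $\ell'^{\,p}$ against it is at least $L-C\delta$. If $(\mu,\nu)$ has margin $\tau$, the same construction also produces a $C\delta$-partial coupling concentrated on $\{\ell'\ge\tau\}$. So Theorem \ref{thm:partial}(a) or (b) yields
\begin{equation}\label{eq:lower}
L\le L'+Ce .
\end{equation}

\noindent\textbf{Step 2: From the perturbed space to $M$.} Now let $(x,x',y')$ be the triple in the theorems. Draw $y$ and $\tilde y$ so that $(x,y)$ has law $\pi$ and $(\tilde y,y')$ has law $\beta$. The event
\[
\Omega:=\{x\in A,\ d_h(x,\iota x')\le\delta,\ d_h(\tilde y,\iota y')\le\delta\}
\]
has probability at least $1-C\delta$. On $\Omega$, the point $\tilde x:=S(x)$ satisfies
\begin{equation}\label{eq:order}
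\ell(\tilde x,y)\ge\ell(x,y),\qquad\ell(\tilde x,\tilde y)\ge\ell'(x',y'),
\end{equation}
again by \eqref{eq:sandwich2}. The laws $\gamma_1$ of $(\tilde x,y)$ and $\gamma_2$ of $(\tilde x,\tilde y)$, restricted to $\Omega$, are $C\delta$-partial couplings of $(\mu,\nu)$. We apply Theorem \ref{thm:partial} to the unperturbed problem and get
\begin{equation}\label{eq:both}
L-C\delta\le\int\ell^p\,d\gamma_1\le L+Ce,\qquad L'-C\delta\le\int\ell^p\,d\gamma_2\le L+Ce .
\end{equation}
Together with \eqref{eq:lower}, this proves $|L'-L|\lesssim e$, which is the cost estimate in both theorems. It also shows that $\int\ell^p\,d\gamma_k\ge L-Ce$ for $k=1,2$.

Let $\Pi$ be the law of $(\tilde x,y,\tilde y)$ restricted to $\Omega$. Its first marginal is at most $\mu$, so Corollary \ref{cor:close} applies to it.
\medskip

\noindent\textbf{Step 3: The coupling in Theorem \ref{thm:main}.} Let $\bar\mu,\bar\nu$ be the marginals of $\bar\gamma:=\frac12(\gamma_1+\gamma_2)$. Every causal coupling of $\bar\mu$ and $\bar\nu$ is a $C\delta$-partial coupling of $(\mu,\nu)$. By Theorem \ref{thm:partial}(a), its integral of $\ell^p$ is at most $L+Ce$. So $\bar\gamma$ is optimal for its own marginals up to an error $Ce$. By duality for $(\bar\mu,\bar\nu)$, there is a continuous $\psi$ with $\int G_\psi\,d\bar\gamma\lesssim e$. Then \eqref{eq:close1} gives
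\begin{equation}\label{eq:almost}
\E\big[1_\Omega\,\D\big(d(\tilde x,y),y;d(\tilde x,\tilde y),\tilde y\big)\big]\lesssim\sqrt e .
\end{equation}

It remains to undo the shift. For $a\ge b\ge0$ we have $(a^{p/2}-b^{p/2})^2\le a^p-b^p$. So \eqref{eq:lower}, \eqref{eq:order}, \eqref{eq:both} and the Cauchy--Schwarz inequality give
\[
\E\big[1_\Omega\big(d(\tilde x,y)^{p/2}-d(x,y)^{p/2}\big)\big]+\E\big[1_\Omega\big(d(\tilde x,\tilde y)^{p/2}-\ell'(x',y')^{p/2}\big)\big]\lesssim\sqrt e ,
\]
where both integrands are nonnegative. Moreover, $d_h(\tilde y,\iota y')\le\delta$ on $\Omega$, and the complement of $\Omega$ has probability $O(\delta)$. Thus \eqref{eq:almost} implies
\[
\E\,\D\big(d(x,y),y;\ell'(x',y'),\iota y'\big)\lesssim\sqrt e .
\]
By Theorem \ref{thm:growth}, almost surely $d(x,y)=d_T(x)$, and $y=T(x)$ if $d_T(x)>0$. This proves Theorem \ref{thm:main}.
\medskip

\noindent\textbf{Step 4: The coupling in Theorem \ref{thm:margin}.} Take $\psi$ from Theorem \ref{thm:partial}(c) with $\ep=\delta$. Since $0\le\psi\le C_\tau$ and $\psi^c\ge0$, we have for $k=1,2$
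\[
\int G_\psi\,d\gamma_k\le\int\psi^c\,d\mu-\int\psi\,d\nu+C_\tau\delta-\int\ell^p\,d\gamma_k\lesssim\delta .
\]
By \eqref{eq:close2}, $\E[1_\Omega\,d_h(y,\tilde y)]\lesssim\sqrt\delta$. Now $y=T(x)$ almost surely, $d_h(\tilde y,\iota y')\le\delta$ on $\Omega$, and the complement of $\Omega$ has probability $O(\delta)$. Hence $\E\,d_h(T(x),\iota y')\le C_\tau\sqrt\delta$.
\end{proof}

\end{document}
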